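\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\D}{\mathsf{D}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\x}{\mathsf{x}}
\newcommand{\eps}{\varepsilon}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Likelihood inference for polynomial cofractionality\\ and derivatives of fractional Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Likelihood theory for the fractional vector autoregression $\Delta_+^aP(\Delta_+^b)X_t=\eps_t$ is available when $P(w)^{-1}$ has at most a simple pole at zero, and the estimator of $b$ then has rate $T^{1/2}$. We develop the theory for a pole of any order $m$. We assume zero initial values, i.i.d.\ errors with finite variance, stability and identification conditions, $\deg P\ge m$, and $2sb\ne1$ for $s=1,\dots,m$. The Gaussian maximum likelihood estimator of $b$ has rate $T^{\max\{\kappa b,1/2\}}$, where the integer $\kappa$ is positive exactly when there is polynomial cofractionality. This rate is optimal for Gaussian errors and is attained without knowledge of the cointegration ranks. The limit of the log-likelihood need not be quadratic, and it can contain derivatives of fractional Brownian motion of any order. Every true semialgebraic hypothesis on $(a,b,P)$ has a limiting likelihood ratio distribution. The test on $b$ is asymptotically $\chi^2$ if $m\le2$, but need not be if $m=3$.
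\end{abstract}

\section{Introduction}

The fractional vector autoregressive model of Johansen (2008) for a $p$-dimensional process $X_t$ can be written as
\begin{equation}
\Delta_+^{a}P(\Delta_+^{b})X_t=\eps_t,\quad t=1,\dots,T.\label{model}
\end{equation}
Here $b>0$, and $P$ is a $p\times p$ matrix polynomial of degree at most $k$ with $P(1)=I$. Initial values are zero: $\Delta_+^{-d}X_t=\sum_{n<t}\pi_n(d)X_{t-n}$, where $\pi_n(d)$ is the coefficient of $z^n$ in $(1-z)^{-d}$. The errors are i.i.d.\ with mean zero and variance $\Omega$. True values carry a subscript zero.

The long-run behaviour of $X_t$ is described by the Smith form of $P_0$ at the origin,
\begin{equation}
P_0=U_0H,\qquad H=DV_0,\qquad D(w)=\diag(w^{m_1},\dots,w^{m_p}).\label{smith}
\end{equation}
In this factorization $U_0$, $V_0$ and $V_0^{-1}$ are polynomials and $U_0(0)$ is nonsingular. The \emph{indices} $m_1\le\dots\le m_p=m$ are unique, because $m_1+\dots+m_i$ is the least order of vanishing at zero of an $i\times i$ minor of $P_0$. Their multiplicities are the cointegration ranks. Under a stability condition, component $i$ of $V_0(\Delta_+^{b_0})X_t$ is fractional of order $a_0+m_ib_0$. We speak of \emph{polynomial cofractionality} when $V_0$ cannot be chosen constant, so that the long-run relations must combine levels and fractional differences. This requires $m\ge2$.

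The representation theory is due to Johansen (2008) for $m\le2$ and Franchi (2010) for general $m$; see Hartl and Weigand (2019) for a related model. The likelihood theory of Johansen and Nielsen (2012, 2019) assumes $m\le1$ and gives a Gaussian limit for $T^{1/2}(\hat b-b_0)$. The case $m=2$ with $(a,b)=(0,1)$ known is the I(2) model of Johansen (1997) and Nielsen and Rahbek (2007). We know of no likelihood theory for (\ref{model}) with $m\ge2$ and $b$ unknown.

A second line of work concerns the process $Z_t(d)=T^{1/2-d}\Delta_+^{-d}\eps_t$ as a function of $d>1/2$. Let $\D$ denote differentiation in $d$, and let $W$ be the Brownian limit of the partial sums of $\eps_t$. Under a moment condition, Johansen and Nielsen (2022) proved that, for every $j\ge0$,
\begin{equation}
\D^jZ_{\lfloor Tr\rfloor}(d)\Rightarrow\D^jW(r;d)=\int_0^r\D^j\frac{(r-v)^{d-1}}{\Gamma(d)}\,\dd W(v).\label{JN}
\end{equation}
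They applied the case $j=1$ to the scores of a multifractional model. Their theorem builds on Hualde (2012), and Hualde (2014) showed that the difference between two memory parameters in a bivariate cointegrating regression can be estimated faster than $T^{1/2}$. As Johansen and Nielsen (2022) recall in closing, Hualde expected such limits to matter for polynomial cofractionality.

In this paper we give the likelihood theory of (\ref{model}) for every $m$, under Assumptions \ref{a1}--\ref{a2} below. Put $\partial=w\,\dd/\dd w$ and
\begin{equation}
\kappa=\text{order of the pole of }(\partial P_0)P_0^{-1}\text{ at }w=0,\label{kappa}
\end{equation}
with $\kappa=0$ if there is no pole. Then $\kappa\ge1$ is equivalent to polynomial cofractionality, and we prove that
\[
T^{\max\{\kappa b_0,1/2\}}(\hat b-b_0)
\]
converges weakly to an almost surely nonzero limit, whether or not the indices are imposed. For instance, if $b$ is estimated in a polynomially cointegrated I(2) system, the rate is $T$. If $a$ and $m$ are known, the estimator of the order $a+mb$ of $X_t$ has the same rate as $\hat b$.

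The limit of the log-likelihood ratio is a polynomial in the local parameters whose degree can exceed two, and each derivative in (\ref{JN}) occurs in it for some system. When $\kappa b_0<1/2$ or $\kappa=m-1$, which covers all systems with $m\le2$, inference on $b$ is $\chi^2$, and the test of the indices has a limit depending only on $b_0$ and the indices.

Section \ref{s2} explains the rate in a bivariate case, and Section \ref{s3} gives the assumptions and local parameters. The limit of the likelihood is found in Section \ref{s4} and applied to estimators and tests in Section \ref{s5}. Section \ref{s6} concludes.

\section{The rate of $\hat b$ in a bivariate system}\label{s2}

This section is motivation only. Let $m\ge2$ and
\[
X_{1t}-X_{2t}+\Delta_+^{b_0}X_{2t}=\eps_{1t},\qquad\Delta_+^{mb_0}X_{2t}=\eps_{2t}.
\]
The indices are $(0,m)$ and $\kappa=m-1$. Suppose $\kappa b_0>1/2$. If $\Delta_+^{b_0}$ in the first equation is replaced by $T^\tau\Delta_+^{b_0+\tau}$, the residual changes by
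\[
T^{\kappa b_0-1/2}\{Z_{2t}(\kappa b_0-\tau)-Z_{2t}(\kappa b_0)\}.
\]
For $\tau=\eta T^{-\kappa b_0}$ this is close to $-\eta T^{-1/2}\D Z_{2t}(\kappa b_0)$, whose sum of squares is of order one. Thus a change in $b$ of size $T^{-\kappa b_0}$ is detectable.

The factor $T^\tau$ removes a term proportional to $(\log T)Z_{2t}(\kappa b_0)$, which is collinear with another regressor. In general we achieve this by rescaling the argument of $P$. That device is a nonlinear version of the $\log T$ reparametrization in Johansen and Nielsen (2022, Section 5).

\section{Assumptions and local parameters}\label{s3}

We write $[F]_i$ for the coefficient of $w^i$ in $F(w)$, $|\cdot|$ for the Euclidean norm of all entries, and $c$ for positive constants that may change from line to line.

The parameter set $\Lambda$ consists of all $\lambda=(a,b,P)$ with $(a,b)$ in a compact rectangle of $\mathbb R\times(0,\infty)$, $\deg P\le k$ and $P(1)=I$. The coefficients of $P$ need not be bounded. Let $\eps_t(\lambda)$ be the left-hand side of (\ref{model}) and $S_T(\lambda)=T^{-1}\sum_{t=1}^T\eps_t(\lambda)\eps_t(\lambda)'$. After maximizing over $\Omega$, minus twice the Gaussian log-likelihood ratio is
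\[
Q_T(\lambda)=T\log\det S_T(\lambda)-T\log\det S_T(\lambda_0).
\]
A maximum likelihood estimator in $\cH\subset\Lambda$ is any $\hat\lambda\in\cH$ with $Q_T(\hat\lambda)\le\inf_{\cH}Q_T+o_P(1)$. The likelihood ratio statistic for $\cH_1$ in $\cH_2$ is $\inf_{\cH_1}Q_T-\inf_{\cH_2}Q_T$.

\begin{assumption}\label{a1}
The $\eps_t$ are i.i.d.\ with mean zero and finite positive definite variance $\Omega_0$.
\end{assumption}

\begin{assumption}\label{a2}
(i) The point $(a_0,b_0)$ is interior to the rectangle, and $\det P_0((1-z)^{b_0})\ne0$ for $|z|\le1$, $z\ne1$.
(ii) The set $\{i:[P_0]_i\ne0\}$ contains $0$ and $k$ and has greatest common divisor one.
(iii) We have $k\ge m$, and $2sb_0\ne1$ for $s=1,\dots,m$.
\end{assumption}

Both assumptions are in force from now on. Part (ii) identifies $a$ and $b$ and implies $m_1=0$. For $m=1$, part (iii) is the usual exclusion of $b_0=1/2$.

There is no loss in assuming
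\begin{equation}
U_0(0)=\Omega_0=I.\label{normal}
\end{equation}
Indeed, take an upper triangular $E$ with $E'E=U_0(0)'\Omega_0^{-1}U_0(0)$, and replace $(U_0,V_0)$ by $(U_0E^{-1},D^{-1}EDV_0)$. This is again a factorization (\ref{smith}), and now $U_0(0)U_0(0)'=\Omega_0$. The change of variables $X_t\mapsto U_0(0)^{-1}X_t$ gives (\ref{normal}) and leaves $a$, $b$, $\kappa$, the indices and $Q_T$ unchanged. If $\kappa\ge1$, we define the nonzero matrix
\[
A=[(\partial P_0)P_0^{-1}]_{-\kappa}.
\]

\begin{lemma}\label{l:alg}
(i) The function $H_j=(\partial^jH)H^{-1}$ has a pole of order at most $j\kappa$. If $\kappa\ge1$, then $[H_j]_{-j\kappa}=A^j$, and $A_{il}=0$ unless $m_l-m_i>\kappa$; in particular $A^p=0$ and $\kappa\le m-1$.
(ii) We have $\kappa=0$ if and only if $V_0$ in (\ref{smith}) can be chosen constant.
\end{lemma}

\begin{proof}
(i) Differentiating (\ref{smith}) gives
\[
H_1=U_0^{-1}(\partial P_0)P_0^{-1}U_0-U_0^{-1}\partial U_0=\diag(m_i)+D(\partial V_0)V_0^{-1}D^{-1}.
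\]
The first expression gives the pole of $H_1$. The second gives the zeros of $A$, because $\partial V_0$ vanishes at the origin. For $j>1$ use $H_{j+1}=\partial H_j+H_jH_1$ and the fact that $\partial$ does not raise the order of a pole.

(ii) If $V_0$ is constant, the display shows that $\kappa=0$. Conversely, let $\kappa=0$ and consider the row vectors $f(w)P_0(w)$ with $f$ analytic at zero. This space is invariant under $\partial$ and contains all rows divisible by $w^m$. Applying polynomials in $\partial$, we see that it contains every monomial term of each of its elements. It therefore contains the rows of $D(w)V_0(0)$, so $DV_0(0)P_0^{-1}$ is analytic at zero. Its determinant is nonzero there. Its inverse is thus a Laurent polynomial without a pole, and can serve as $U_0$.
\end{proof}

We now define the local parameters. Put
\[
\rho(s)=\max\{sb_0,1/2\},
\]
and call an integer $s\le m$ \emph{fast} if $sb_0>1/2$ and \emph{slow} otherwise. Let $\cK$ be the space of $K(w)=\sum_{s=1}^mK_sw^{-s}$ with $(K_s)_{il}=0$ for $s>m_l$. Every $P$ has a unique decomposition
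\begin{equation}
PH^{-1}=U+K,\qquad U\text{ a polynomial},\quad K\in\cK.\label{UK}
\end{equation}
Every $K\in\cK$ occurs. To see this, delete the terms of degree at least $m$ from the polynomial $KH$ and add $w^m$ times a constant matrix to obtain $P(1)=I$. This does not change $K$, since $w^mH^{-1}$ is a polynomial. We can therefore choose a vector $\zeta$ such that $(K,\zeta)$ are affine coordinates for $P$ that vanish at $P_0$. The polynomial $U$ is affine in $(K,\zeta)$.

Let $\tau=b-b_0$. Set $\bar T=T$ if $\kappa$ is fast and $\bar T=1$ if $\kappa$ is slow, and define
\begin{equation}
P^\sharp(w)=P(\bar T^{-\tau})^{-1}P(\bar T^{-\tau}w),\quad\text{so that}\quad P(w)=P^\sharp(\bar T^{\tau})^{-1}P^\sharp(\bar T^{\tau}w).\label{sharp}
\end{equation}
We describe $\lambda$ by $a-a_0$, $\tau$, and the coordinates $(K,\zeta)$ of $P^\sharp$. Give \emph{weight} $0$ to $a-a_0$ and $\zeta$, weight $\kappa$ to $\tau$, and weight $s$ to the entries of $K_s$. The local parameter $h$ is obtained by multiplying each coordinate of weight $s$ by $T^{\rho(s)}$, and $\lambda_T(h)$ is the corresponding value of $\lambda$. Thus $h=(u,C,\eta)$, where $u$ is $T^{1/2}$ times the coordinates of slow weight, and
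\[
C_s=T^{sb_0}K_s\quad(s\text{ fast}),\qquad\eta=T^{\kappa b_0}\tau.
\]
If $\kappa$ is slow, then $\eta$ is absent and $T^{1/2}\tau$ is an entry of $u$.

\section{Weak convergence of the likelihood}\label{s4}

A \emph{filter} is a power series $f=\sum f_nz^n$ with scalar or matrix coefficients. It acts by $(f\eps)_t=\sum_{n<t}f_n\eps_{t-n}$. Write $\Delta=1-z$. Whenever a function of $w$ is used as a filter, $w$ stands for $\Delta^{b_0}$. Then
\[
\eps_t(\lambda)=(\phi_\lambda\eps)_t,\qquad\phi_\lambda=\Delta^{a-a_0}P(\Delta^b)P_0(w)^{-1},
\]
and $\phi_\lambda$ has constant term $I$. We measure filters by
\[
\|f\|_T^2=\sum_{n<T}(T-n)|f_n|^2,
\]
which for a matrix filter equals $E\sum_{t\le T}|(f\eps)_t|^2$.

We use three elementary facts. The last two follow from Cauchy's estimates and the bound $|\pi_n(d)|\le c(1+n)^{\operatorname{Re}d-1}$, valid on compact subsets of $\mathbb C$.
\begin{enumerate}
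\item[(F1)] Multiplication by $g$ increases $\|\cdot\|_T$ by at most the factor $\sum_{n<T}|g_n|$. The filters $U_0(w)$ and $U_0(w)^{-1}$ are absolutely summable, the latter by Wiener's lemma and Assumption \ref{a2}(i).
\item[(F2)] The filter $\Delta^{-d}(\log\Delta)^j$ is a smooth $\ell^2$-valued function of $d<1/2$. For every integer $s$, $\|w^{-s}(\log\Delta)^j\|_T=O(T^{\rho(s)}(\log T)^{j+1})$.
\item[(F3)] For each parametrized filter below, the first $T$ coefficients are analytic and $O(T^c)$ on a complex polydisc with radius of order $1/\log T$. Within distance $T^{-\delta}$ of the centre, $\delta>0$, they differ by $O(T^{-3})$ from their Taylor polynomials of a sufficiently large fixed order $M$. We always take $M\ge p$.
\end{enumerate}

For fast $s$ and $0\le j\le M$, let
\[
e_{s,j}=(T\Delta)^{-sb_0}\{-\log(T\Delta)\}^j,\quad\text{so that}\quad(e_{s,j}\eps)_t=T^{-1/2}\D^jZ_t(sb_0).
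\]
Let $e^\circ_{s,j}$ be $e_{s,j}$ without its constant term, and note that $\|e_{s,j}-e^\circ_{s,j}\|_T\to0$. Fix also finitely many linearly independent scalar filters $f^{(i)}\in\ell^2$ with zero constant terms and Gram matrix $\Phi$. Stack all $(e^\circ_{s,j}\eps)_t$ and $T^{-1/2}(f^{(i)}\eps)_t$ in a vector $\x_t$, and all $\D^jW(r;sb_0)$ in $\WW(r)$. By (\ref{normal}), $W$ is standard Brownian motion.

The next lemma is the version of (\ref{JN}) that we need. It concerns product moments only, and therefore holds with two moments.

\begin{lemma}\label{l:mom}
Jointly,
\[
J_T=\sum_{t=1}^T\x_t\x_t'\Rightarrow J=\begin{pmatrix}\int_0^1\WW\WW'\dd r&0\\0&\Phi\otimes I\end{pmatrix},\qquad
N_T=\sum_{t=1}^T\x_t\eps_t'\Rightarrow\begin{pmatrix}\int_0^1\WW\,\dd W'\\ \Xi\end{pmatrix},
\]
where $\Xi$ is independent of $W$ and has independent $N(0,\Phi\otimes I)$ columns. Moreover, $J$ is almost surely positive definite and $EJ_T\to EJ$.
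\end{lemma}

\begin{proof}
By dominated convergence, $T^{1-d}\pi_{\lfloor Tv\rfloor}(d)\to v^{d-1}/\Gamma(d)$ in $L^2(0,1)$, boundedly on compact subsets of $\operatorname{Re}d>1/2$. By Cauchy's formula the derivatives in $d$ also converge. Hence coefficient $n$ of $e_{s,j}$ is $T^{-1}\chi_T(n/T)$, where the step functions $\chi_T$ converge in $L^2$ to the kernel $\chi$ in (\ref{JN}).

For scalar filters $f,g$ with zero constant terms,
\[
E\Big|\sum_t(f\eps)_t(g\eps)_t'\Big|\le p\|f\|_T\|g\|_T,\qquad E\Big|\sum_t(f\eps)_t\eps_t'\Big|^2=p^2\|f\|_T^2,
\]
and the limits satisfy the analogous bounds. By approximation (Billingsley, 1968, Theorem 4.2), we may therefore assume that the $f^{(i)}$ are polynomials and that each $e^\circ_{s,j}$ has coefficients $T^{-1}\chi(n/T)$, $n\ge1$, with $\chi\in C^1[0,1]$.

Let $W_T(r)=T^{-1/2}\sum_{t\le Tr}\eps_t$. Summation by parts gives, uniformly in $r=(t-1)/T$,
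\[
T^{1/2}(e^\circ_{s,j}\eps)_t=\chi(0)W_T(r)+\int_0^r\dot\chi(r-v)W_T(v)\dd v+o_P(1).
\]
The variables $\eps_t$ and $\eps_{t-n}\eps_t'$, $n\ge1$, are mutually uncorrelated, stationary, ergodic, square integrable martingale differences. Their normalized partial sums thus converge to independent Brownian motions (Billingsley, 1968, Theorem 23.1). Stochastic integrals converge jointly with adapted integrands and integrators when the latter are martingales with bounded second moments (Kurtz and Protter, 1991, Theorem 2.2). This gives the limit of $N_T$.

The diagonal blocks of $J_T$ converge by continuous mapping and the ergodic theorem. The other blocks are combinations of $T^{-1/2}\sum_t(e^\circ_{s,j}\eps)_t\eps_{t-n}'$. Deleting lags $1,\dots,n$ changes $e^\circ_{s,j}$ by $O(T^{-1/2})$ in $\|\cdot\|_T$ and leaves a martingale with variance $O(T^{-1})$, so these blocks vanish. The same approximations give $EJ_T\to EJ$.

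It remains to show that the entries of $\WW$ are almost surely linearly independent. Their integrals over $[0,r]$ are $Y_\alpha(r;W)=\int_0^r\chi(r-v)W_i(v)\dd v$, indexed by $\alpha=(\chi,i)$. Replace $W$ by the path $\omega$ with $\omega_i(r)=\max\{r-(i-1)/p,0\}$. The kernels $\chi$ are linearly independent on every interval. Considering $(0,1/p),(1/p,2/p),\dots$ in turn, we see that the $Y_\alpha(\cdot;\omega)$ are linearly independent. Choose points $r_\beta$ with $\det(Y_\alpha(r_\beta;\omega))\ne0$. Write $W=W^\circ+\gamma\omega$, with $\gamma$ a nondegenerate Gaussian scalar independent of $W^\circ$. Given $W^\circ$, the determinant $\det(Y_\alpha(r_\beta;W))$ is a polynomial in $\gamma$ with nonzero leading coefficient, so it is almost surely nonzero.
\end{proof}

If the entries of a matrix filter $g$ lie in the span of the $e^\circ_{s,j}$ and $f^{(i)}$, then $(g\eps)_t=B\x_t$ for a coefficient matrix $B$. Since $EJ$ is positive definite, for large $T$ we have
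\begin{equation}
c^{-1}|B|\le\|g\|_T\le c|B|.\label{equiv}
\end{equation}
The same holds with $e_{s,j}$ in place of $e^\circ_{s,j}$.

\begin{lemma}\label{l:id}
For all $\lambda\in\Lambda$ and $v\in\mathbb R^p$,
\begin{equation}
|v'P|^2:=\sum_i|v'[P]_i|^2\le c\sum_{n=0}^k|v'\phi_{\lambda,n}|^2,\qquad
\min\{1,|\lambda-\lambda_0|^2\}\le c\sum_{n=1}^{2k+1}|\phi_{\lambda,n}|^2.\label{id}
\end{equation}
The derivative of $(\phi_{\lambda,n})_{1\le n\le2k+1}$ at $\lambda_0$ is injective.
\end{lemma}

\begin{proof}
Since $\Delta^b=1-bz+\cdots$, the first $k+1$ coefficients of $v'P(\Delta^b)=v'\phi_\lambda P_0(w)\Delta^{a_0-a}$ determine $v'P$ through a linear map that is bounded uniformly in $b$. This gives the first inequality.

With $y=\log\Delta$ we have $\Delta^aP(\Delta^b)=\sum_i[P]_ie^{(a+ib)y}$. Suppose $\phi_{\lambda,n}=0$ for $1\le n\le2k+1$. The difference between these exponential sums at $\lambda$ and $\lambda_0$ then vanishes to order $2k+2$ at $y=0$. It solves a linear differential equation of that order, so it is zero. Hence each exponent $a_0+ib_0$ with $[P_0]_i\ne0$ belongs to $\{a,a+b,\dots,a+kb\}$. By Assumption \ref{a2}(ii), $b_0/b$ is an integer and $kb_0\le kb$. So $b=b_0$, and then $a=a_0$ and $P=P_0$.

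In the same way, a null direction $(\dot a,\dot b,\dot P)$ of the derivative satisfies
\[
\sum_i\{[\dot P]_i+(\dot a+i\dot b)y[P_0]_i\}e^{(a_0+ib_0)y}\equiv0.
\]
Thus $\dot P=0$, and the terms $i=0,k$ give $\dot a=\dot b=0$. The second inequality now holds near $\lambda_0$ by injectivity, for large $|P|$ by the first inequality, and elsewhere by compactness.
\end{proof}

The criterion $S_T(\lambda)$ does not converge uniformly, because the residuals are nonstationary for some $\lambda$. Hualde and Robinson (2011) and Johansen and Nielsen (2012) handle this by partitioning the parameter set. We instead pass the residuals through a filter that cannot increase their sum of squares and that removes the singularity at $z=1$.

\begin{lemma}\label{l:glob}
Let $\mathcal L_T=\{\lambda\in\Lambda:Q_T(\lambda)\le1\}$. For some $\delta\in(0,1/2)$,
\[
\Pr\Big(\sup_{\mathcal L_T}|\lambda-\lambda_0|\le T^{-\delta}\Big)\to1\qquad\text{and}\qquad\sup_{\mathcal L_T}\|\phi_\lambda-I\|_T=O_P(1).
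\]
\end{lemma}

\begin{proof}
\emph{A preliminary rate.} Choose an integer $q$ so large that the functions $\Delta^{q+a-a_0+ib}P_0(w)^{-1}$, $0\le i\le k$, have two continuous derivatives on $|z|\le1$, bounded uniformly in $(a,b)$. Their coefficients are then bounded by $c(1+n)^{-2}$. Put
\[
\nu=T^{-1/(4q+12)},\qquad\psi(z)=\Big(\frac{(1-\nu/2)(1-z)}{1-(1-\nu)z}\Big)^q,\qquad f=\psi\phi_\lambda.
\]
We have $|\psi|\le1$ on the unit disc. The first $2k+2$ coefficients of $\psi-1$ and $1/\psi-1$ are $O(\nu)$. The coefficients $\gamma_n$ of $(1-(1-\nu)z)^{-q}$ satisfy $\sum(1+n)^2\gamma_n\le c\nu^{-q-2}$, so
\[
|v'f_n|\le c\nu^{-q-2}(1+n)^{-2}|v'P|.
\]
By Parseval's identity, applying $\psi$ to a sequence of length $T$ does not increase its sum of squares. With $\eps_t=0$ for $t\le0$, it follows that
\[
v'S_T(\lambda)v\ge\sum_{n,l\ge0}v'f_n\hat\Omega_{nl}f_l'v,\qquad\hat\Omega_{nl}=T^{-1}\sum_{t=1}^T\eps_{t-n}\eps_{t-l}'.
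\]
Let $S=S_T(\lambda_0)$, which tends to $I$ in probability. We have $E|\hat\Omega_{nl}|\le pT^{-1/2}$ for $n\ne l$ and $E|\hat\Omega_{nn}-S|\le pn/T$. The double sum thus differs from $\sum_nv'f_nSf_n'v$ by at most
\[
|v'P|^2\nu^{-2q-4}O_P(T^{-1/2})=|v'P|^2O_P(\nu^2),
\]
uniformly in $v$ and $\lambda$. The first inequality in (\ref{id}) also holds with $f$ in place of $\phi_\lambda$. Hence, with probability tending to one,
\[
S_T(\lambda)\ge(1-c\nu)\Big(S+\sum_{n=1}^{2k+1}f_nSf_n'\Big)\quad\text{for all }\lambda\in\Lambda.
\]
Now use $\det(I+Y)\ge1+\tr Y$ for $Y\ge0$. On $\mathcal L_T$ we obtain $\sum_{n=1}^{2k+1}|f_n|^2\le c\nu$, and hence the same bound for $\phi_\lambda$. By (\ref{id}), $|\lambda-\lambda_0|\le c\nu^{1/2}$, which proves the first claim.

\emph{Reduction to a regression.} For $|\lambda-\lambda_0|\le T^{-\delta}$, (F3) shows that the first $T$ coefficients of $\phi_\lambda-I$ are within $O(T^{-3})$ of those of
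\[
g_\lambda=\sum_{i=0}^k\sum_{j=0}^M\frac{(a-a_0+i\tau)^j}{j!}[P]_i\,w^i(\log\Delta)^jP_0(w)^{-1}-I.
\]
The resulting errors in the residuals have sum of squares $O_P(T^{-3})$, uniformly in $\lambda$.

The function $P_0(w)^{-1}$ is the sum of its principal part and a function bounded on $|z|\le1$. Also, $g_\lambda$ has zero constant term. By (F2) we can therefore choose the $f^{(i)}$, independently of $\lambda$ and $T$, so that $(g_\lambda\eps)_t=B_\lambda\x_t$. Using $(x+y)(x+y)'\ge(1-T^{-1})xx'-Tyy'$ and then completing the square, we get, uniformly in $\lambda$,
\begin{align*}
TS_T(\lambda)&\ge(1-T^{-1})(TS+B_\lambda N_T+N_T'B_\lambda'+B_\lambda J_TB_\lambda')-o_P(1)I\\
&\ge TS-O_P(1)I+\tfrac14B_\lambda J_TB_\lambda',
\end{align*}
because $N_T'J_T^{-1}N_T=O_P(1)$. Therefore
\[
Q_T(\lambda)\ge T\log\{1+cT^{-1}\tr(B_\lambda J_TB_\lambda')\}-O_P(1).
\]
By Lemma \ref{l:mom}, $\sup_{\mathcal L_T}|B_\lambda|=O_P(1)$, and (\ref{equiv}) gives the second claim.
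\end{proof}

Let $g^{(i)}$ be the partial derivatives of $\phi_\lambda$ at $\lambda_0$ with respect to the coordinates of slow weight. They have zero constant terms. They contain only slow poles, so they belong to $\ell^2$, and they are linearly independent by Lemma \ref{l:id}. Let $\Sigma$ be their positive definite Gram matrix. Define
\begin{equation}
F_T=\sum_{(s,j)}\frac{(-\eta)^j}{j!}C_sA^j\,e_{s+j\kappa,j},\qquad
G(r)=\sum_{(s,j)}\frac{(-\eta)^j}{j!}C_sA^j\,\D^jW(r;(s+j\kappa)b_0).\label{G}
\end{equation}
Here $C_0=I$, and the sums run over $(s,j)\ne(0,0)$ with $s$ zero or fast and $j\ge0$. If $\kappa$ is slow, only $j=0$ is included. By Lemma \ref{l:alg},
\begin{equation}
\text{column $l$ of $C_sA^j$ vanishes unless $s+j\kappa\le m_l$,}\label{col}
\end{equation}
so the sums are finite. The next lemma is deterministic, and it is the step that identifies the rates.

\begin{lemma}\label{l:geo}
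(i) If $|\lambda-\lambda_0|\le T^{-\delta}$ and $\|\phi_\lambda-I\|_T\le c_1$, then for large $T$ we have $\lambda=\lambda_T(h)$ with $|h|\le c_2$, where $c_2$ does not depend on $T$ or $\lambda$.

(ii) Uniformly for bounded $h$,
\[
\Big\|\phi_{\lambda_T(h)}-I-T^{-1/2}\sum_iu_ig^{(i)}-F_T\Big\|_T\to0.
\]
\end{lemma}

\begin{proof}
(i) By (\ref{id}), $|\lambda-\lambda_0|=O(T^{-1/2})$. Hence
\[
\sum_{n<T}|\pi_n(a-a_0)|\le\pi_{T-1}(1+|a-a_0|)=O(1).
\]
By (F1) and (F2), the filter
\begin{equation}
P(\Delta^b)H(w)^{-1}-U_0=\Delta^{a_0-a}(\phi_\lambda-I)U_0+(\Delta^{a_0-a}-1)U_0\label{bdd}
\end{equation}
is bounded in $\|\cdot\|_T$. Write
\[
P(yw)H(w)^{-1}-U_0(w)=\sum_{s\le m}Y_s(y)w^{-s}.
\]
This is a finite sum. Each $Y_s$ is a polynomial in $y$ that is affine in $P$, and $Y_s(1)=0$ when $P=P_0$. The filter (\ref{bdd}) is obtained by setting $y=\Delta^\tau$.

For slow $s$, including $s\le0$, the term $Y_s(\Delta^\tau)w^{-s}$ has $\ell^2$ norm $O(T^{-1/2})$ by (F2), so it is bounded in $\|\cdot\|_T$. The sum over fast $s$ is therefore bounded too. Since $\Delta^\tau=T^{-\tau}(T\Delta)^\tau$, (F3) shows that this sum equals
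\[
\sum_{s\text{ fast}}\sum_{j=0}^MT^{sb_0}\frac{(-\tau)^j}{j!}(\partial^jY_s)(T^{-\tau})\,e_{s,j}+o(1),
\]
where $\partial$ now acts on $y$. By (\ref{equiv}), all the coefficients are bounded. Taking $j=0$ gives
\begin{equation}
Y_s(T^{-\tau})=O(T^{-sb_0}).\label{Ys}
\end{equation}
For slow $s$, (\ref{Ys}) holds because $Y_s(T^{-\tau})=O(T^{-1/2}\log T)$.

\emph{The case of fast $\kappa$.} Take $(s,j)=(\kappa,1)$. Since
\[
(\partial Y_\kappa)(T^{-\tau})\to[(\partial P_0)H^{-1}]_{-\kappa}=A\ne0,
\]
we obtain $\tau=O(T^{-\kappa b_0})$. Then $P^\sharp-P_0=O(T^{-1/2})$, and $K_s=P(T^{-\tau})^{-1}Y_s(T^{-\tau})=O(T^{-sb_0})$. So $h$ is bounded.

\emph{The case of slow $\kappa$.} Now $P^\sharp=P$, and only the fast $K_s$ remain to be bounded. By (\ref{Ys}), the function $Y^*(w)=P(T^{-\tau}w)H(w)^{-1}$ is bounded on the annulus $\frac12\le T^{b_0}|w|\le2$. The function $\Theta(x,w)=H(e^xw)H(w)^{-1}$ solves
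\[
\dd\Theta/\dd x=H_1(e^xw)\Theta,\qquad\Theta(0,w)=I.
\]
On the annulus $H_1=O(T^{\kappa b_0})$, and $T^{\kappa b_0}\tau\log T\to0$. By Gronwall's inequality,
\[
P(w)H(w)^{-1}=Y^*(T^\tau w)\,\Theta(\tau\log T,w)
\]
is bounded on the circle $|w|=T^{-b_0}$. Cauchy's estimate gives $K_s=O(T^{-sb_0})$.

(ii) With $x=\tau\log(\bar T\Delta)$, equations (\ref{UK}) and (\ref{sharp}) give
\begin{equation}
\phi_\lambda U_0=\Delta^{a-a_0}P^\sharp(\bar T^\tau)^{-1}\{U(e^xw)+K(e^xw)\}\sum_{j\ge0}\frac{x^j}{j!}H_j(w).\label{prod}
\end{equation}
Expand in $(a-a_0,\tau,K,\zeta)$, and truncate by (F3). The term of degree zero is $U_0$. Each other term is a product of $n\ge1$ coordinates, a constant matrix, powers of $\log\Delta$ and $\log T$, and a power $w^{-s}$. If the coordinates have weights $s_1,\dots,s_n$, then $s\le\sum s_i$ by Lemma \ref{l:alg}. By (F2), the norm of the term is
\[
O\big(T^{\rho(s)-\sum\rho(s_i)}(\log T)^c\big).
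\]
Now $\sum\rho(s_i)>1/2$ unless $n=1$ and $s_1$ is slow. By Assumption \ref{a2}(iii), $\sum\rho(s_i)>sb_0$ unless all $s_i$ are fast and $s=\sum s_i$. So only these two kinds of terms survive.

Terms of the first kind sum to $T^{-1/2}\sum u_ig^{(i)}U_0$. In a term of the second kind, every coordinate must contribute a pole of order equal to its weight. Thus the first two factors in (\ref{prod}) contribute only $I$, the polynomial $U(e^xw)$ only $U_0(0)=I$, the function $K(e^xw)$ only its fast terms at $x=0$, and $H_j$ only $A^jw^{-j\kappa}$. These terms sum to
\[
\Big(I+\sum_{s\text{ fast}}K_sw^{-s}\Big)\exp(xAw^{-\kappa})-I=F_T,
\]
where the exponential is omitted if $\kappa$ is slow.

Finally, multiply on the right by $U_0^{-1}$. The filter $U_0^{-1}-I$ is $w$ times an absolutely summable filter, and $\|wF_T\|_T\to0$ by (F2). Hence $\|F_TU_0^{-1}-F_T\|_T\to0$.
\end{proof}

The lemmas combine to give the limit of the likelihood.

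\begin{theorem}\label{t:main}
Let Assumptions \ref{a1}--\ref{a2} hold.

(i) For every $\epsilon>0$ there is a $c$ such that, for large $T$ and with probability at least $1-\epsilon$, every $\lambda\in\Lambda$ with $Q_T(\lambda)\le1$ has the form $\lambda_T(h)$ with $|h|\le c$.

(ii) In the topology of uniform convergence on compact sets,
\begin{equation}
Q_T(\lambda_T(h))\Rightarrow Q(h)=2u'\xi+u'\Sigma u+2\int_0^1G'\dd W+\int_0^1|G|^2\dd r,\label{Q}
\end{equation}
where $G$ is given in (\ref{G}) and $\xi\sim N(0,\Sigma)$ is independent of $W$. Almost surely, $Q(h)\to\infty$ as $|h|\to\infty$.
\end{theorem}

\begin{proof}
Part (i) follows from Lemmas \ref{l:glob} and \ref{l:geo}(i).

For (ii), enlarge the family $f^{(i)}$ so that its span contains the entries of every $g^{(i)}$. Let $B(h)$ be the coefficient matrix of $T^{-1/2}\sum u_ig^{(i)}+F_T$ with the constant term removed. It is a polynomial in $h$ and does not depend on $T$. By Lemma \ref{l:geo}(ii) and (\ref{equiv}), $B_{\lambda_T(h)}\to B(h)$ uniformly on compact sets. Consequently, uniformly on such sets,
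\[
T\{S_T(\lambda_T(h))-S\}=B(h)N_T+N_T'B(h)'+B(h)J_TB(h)'+o_P(1).
\]
Since $S\to I$ in probability, expanding the log determinant gives
\[
Q_T(\lambda_T(h))=2\tr\{B(h)N_T\}+\tr\{B(h)J_TB(h)'\}+o_P(1).
\]
Lemma \ref{l:mom} now yields (\ref{Q}). The last claim holds because $J$ and $\Sigma$ are positive definite and the coefficients of $G$ include every $C_s$ and, if $\kappa$ is fast, $-\eta A$.
\end{proof}

\section{Application to estimation and testing}\label{s5}

Let $\lambda_0\in\cH\subset\Lambda$ and $\cH_T=\{h:\lambda_T(h)\in\cH\}$. We call a closed set $\cH_\infty$ the \emph{limit set} of $\cH$ if $\operatorname{dist}(h,\cH_T)\to\operatorname{dist}(h,\cH_\infty)$ for every $h$. It plays the role of the tangent cone of Chernoff (1954), which Drton (2009) used for semialgebraic hypotheses in regular models. A semialgebraic set is a finite union of sets defined by finitely many polynomial equations and inequalities.

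Let $\cM\subset\Lambda$ be the submodel in which $P$ has the same indices as $P_0$, and put
\[
n_0=\#\{(i,l,s):s\ge1\text{ slow},\ m_l-m_i<s\le m_l\}.
\]

\begin{theorem}\label{t:hyp}
Let Assumptions \ref{a1}--\ref{a2} hold and let $\lambda_0\in\cH\subset\Lambda$.

(i) If $\cH$ has a limit set, then $\inf_{\cH}Q_T\Rightarrow\min_{\cH_\infty}Q$, jointly for finitely many such $\cH$. If the minimizer is almost surely unique, the local parameter $\hat h$ of any maximum likelihood estimator in $\cH$ converges weakly to it.

(ii) Every semialgebraic $\cH$ has a limit set.

(iii) The limit set of $\cM$ is the linear space defined by $(C_s)_{il}=0$ for fast $s>m_l-m_i$, together with $n_0$ independent linear restrictions on $u$ that do not involve $a$ or $b$.
\end{theorem}

\begin{proof}
(i) By Theorem \ref{t:main}(i) and the growth of $Q$, only bounded $h$ matter. By Skorokhod's representation we may take the convergence in (\ref{Q}) to be almost sure. Limit points of bounded sequences $h_T\in\cH_T$ lie in $\cH_\infty$, and every point of $\cH_\infty$ is the limit of such a sequence. Hence the infima converge, and every limit point of approximate minimizers minimizes $Q$ on $\cH_\infty$.

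(ii) Regard $T>1$ as a real variable. For fixed $h$, the function $T\mapsto\operatorname{dist}(h,\cH_T)$ is bounded by $|h|$ and is definable in the real field with exponentiation. That structure is o-minimal (Wilkie, 1996), so every definable function of one variable is eventually monotone (van den Dries, 1998, Chapter 3). The distances therefore converge. In Euclidean space, a finite pointwise limit of distance functions is the distance to its own zero set.

(iii) The polynomials $P$ and $P^\sharp$ have the same indices, so we drop the symbol $\sharp$. Let $\cK_0$ consist of the $L\in\cK$ with $(L_s)_{il}=0$ for $s>m_l-m_i$. Equivalently, $N=I+D^{-1}LD$ is a unit upper triangular polynomial matrix with $\deg N_{il}<m_l-m_i$ for $i<l$. We claim that, near $P_0$, the model $\cM$ is described by
\begin{equation}
PH^{-1}=\tilde U(I+L),\qquad L\in\cK_0\text{ near }0,\quad\tilde U\text{ a polynomial near }U_0.\label{chart}
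\end{equation}
If (\ref{chart}) holds, then $P=\tilde UDNV_0$ has the required indices.

Conversely, let $P$ have these indices and tend to $P_0$. Then $\Psi=U_0^{-1}PV_0^{-1}\to D$ on a small disc around zero. All $i\times i$ minors of $\Psi$ are divisible by $w^{m_1+\dots+m_i}$, and for the leading principal minor the quotient tends to one. The entries of the triangular factors in Gaussian elimination are ratios of such minors to the leading one. Hence $\Psi=\Psi_1D\Psi_2$, where $\Psi_1,\Psi_2$ are analytic and tend to $I$, and $\Psi_2$ is unit upper triangular. Now solve
\[
(\Psi_2)_{il}=(\Psi_3)_{il}+N_{il}+\sum_{i<n<l}(\Psi_3)_{in}N_{nl}
\]
by induction on $l-i$, with $(\Psi_3)_{il}$ divisible by $w^{m_l-m_i}$ and $\deg N_{il}<m_l-m_i$. This gives $\Psi_2=\Psi_3N$ with both factors unit upper triangular and tending to $I$. Then $\tilde U=U_0\Psi_1D\Psi_3D^{-1}$ is analytic at zero. It equals the Laurent polynomial $PV_0^{-1}N^{-1}D^{-1}$, so it is a polynomial. This proves the claim.

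Next, every small $(L,\zeta)$ occurs in (\ref{chart}). Indeed, the principal part of $(U+K)(I+L)^{-1}$ lies in $\cK$, is affine in $K$, and equals $K$ when $L=0$. For small $L$ it therefore vanishes at a unique $K$, which tends to zero with $(L,\zeta)$.

By (\ref{chart}), $K_s=\sum_{i\ge0}[\tilde U]_iL_{s+i}$, where $[\tilde U]_0\to I$. Thus $K_s=O(T^{-\rho(s)})$ for all $s$ if and only if $L_s=O(T^{-\rho(s)})$ for all $s$. In that case
\[
T^{sb_0}(K_s-L_s)\to0\quad(s\text{ fast}),\qquad
T^{1/2}\Big(K_s-\sum_{i:\,s+i\text{ slow}}[U_0]_iL_{s+i}\Big)\to0\quad(s\text{ slow}).
\]
The linear map of the slow $L_s$ in the last expression is injective, so its image has codimension $n_0$.
\end{proof}

By (i) and (ii), the likelihood ratio statistic converges weakly for any two nested semialgebraic hypotheses that contain $\lambda_0$. We now turn to $b$. Fixing $a=a_0$ or $b=b_0$ in $\Lambda$ or $\cM$ just sets one coordinate of the limit set to zero.

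\begin{theorem}\label{t:est}
Let Assumptions \ref{a1}--\ref{a2} hold, and let $\cH$ be $\Lambda$ or $\cM$, with $a$ either free or fixed at $a_0$.

(i) The minimizer of $Q$ on $\cH_\infty$ is almost surely unique, and $\hat h$ converges weakly to it. In particular, $T^{\rho(\kappa)}(\hat b-b_0)$ has a weak limit, and this limit is almost surely nonzero.

(ii) If the errors are Gaussian, there are $\lambda_T\in\cH$ with $\lambda_T\to\lambda_0$ such that no estimator of $b$ has error $o_P(T^{-\rho(\kappa)})$ under both $\lambda_0$ and $\lambda_T$.
\end{theorem}

\begin{proof}
(i) If $\kappa$ is slow, $Q$ is a strictly convex quadratic function on a linear space, and the limit of $T^{1/2}(\hat b-b_0)$ is Gaussian with positive variance. So let $\kappa$ be fast. The minimization over $u$ is separate and has a unique solution. The rest of $Q$ is $\sum_iQ^{(i)}$, where
\[
Q^{(i)}=2\int_0^1G_i\dd W_i+\int_0^1G_i^2\dd r.
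\]
The term $Q^{(i)}$ depends only on $\eta$ and the $i$th rows of the $C_s$. These rows range over their own linear space, and for fixed $\eta$ the function $Q^{(i)}$ is a strictly convex quadratic in them.

If $A$ has a nonzero row $i$ with $m_i$ slow, choose that $i$. Otherwise choose $i=1$. In both cases $W_i$ does not occur in $G$, by (\ref{col}). Condition on the other components of $W$. Then $W_i$ enters $Q$ only through a term $2\beta'\xi^*$. Here $\beta$ is the coefficient vector of $G_i$, and $\xi^*$ collects the integrals $\int_0^1\D^jW_l(r;sb_0)\dd W_i$ with $s$ and $m_l$ fast. By Lemma \ref{l:mom}, $\xi^*$ is conditionally Gaussian and nondegenerate.

The minimum of $Q$ is a finite concave function of $\xi^*$, so it is differentiable almost everywhere. At a point of differentiability, $2\beta$ equals the gradient at every minimizer. Thus $\beta$ is almost surely unique. Its entries with $j=0$ give row $i$ of each $C_s$, and those with $j=1$ give row $i$ of each $\eta C_sA$. So $\beta$ determines $\eta$, and hence the minimizer, unless
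\begin{equation}
\text{row $i$ of $C_sA$ vanishes for $s=0$ and all fast $s$.}\label{bad}
\end{equation}

If row $i$ of $A$ is nonzero, (\ref{bad}) is impossible. Otherwise $i=1$, and $A$ has a nonzero row $l$ with $m_l$ fast. The entry $(C_{m_l})_{1l}$ is free, so (\ref{bad}) defines a proper subspace for the first rows. On this subspace $Q^{(1)}$ does not depend on $\eta$. At a minimizer satisfying (\ref{bad}), $\eta$ must therefore minimize $\sum_{n\ge2}\min_CQ^{(n)}$. This function is fixed by the conditioning, rational in $\eta$, and tends to infinity, so it has finitely many minimizers. At each of them the optimal first rows are nondegenerate Gaussian, and they satisfy (\ref{bad}) with probability zero. This proves uniqueness, and Theorem \ref{t:hyp} gives convergence.

At $\eta=0$ the optimal $C$ depends on $\xi^*$ only through the entries with $j=0$, and it almost surely violates (\ref{bad}). The derivative of $Q$ in $\eta$ at that point is then a nonconstant affine function of the entries with $j=1$. It is almost surely nonzero, so the minimizer has $\eta\ne0$.

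(ii) Let $\lambda_T=\lambda_T(h)$, where the coordinate of $h$ corresponding to $b$ is one and all others are zero. Keep $\Omega=\Omega_0$. Then $\lambda_T\in\cH$ has $b=b_0+T^{-\rho(\kappa)}$. The Kullback--Leibler divergence of the law under $\lambda_0$ from that under $\lambda_T$ is $\frac12\|\phi_{\lambda_T}-I\|_T^2$, which is bounded by Lemma \ref{l:geo}(ii). An estimator with the stated accuracy would give a test between these laws with both error probabilities tending to zero. That would force the divergence to infinity.
\end{proof}

In many cases the limits are explicit. Let $\WW_n(r)$ collect the processes $W_l(r;sb_0)$ with $s$ fast and $s\le m_l-n$, and put
\[
\Pi_i(n)=\Big(\int_0^1\WW_n\dd W_i\Big)'\Big(\int_0^1\WW_n\WW_n'\dd r\Big)^{-1}\int_0^1\WW_n\dd W_i,
\]
with $\Pi_i(n)=0$ if $\WW_n$ is empty.

\begin{theorem}\label{t:reg}
Let Assumptions \ref{a1}--\ref{a2} hold, and suppose that $\kappa b_0<1/2$ or $\kappa=m-1$. This is always true if $m\le2$. Let $\cH$ be as in Theorem \ref{t:est}.

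(i) If $\kappa b_0<1/2$, then $T^{1/2}(\hat b-b_0)$ is asymptotically Gaussian with mean zero. If $\kappa b_0>1/2$, then
\[
T^{\kappa b_0}(\hat b-b_0)\Rightarrow\Big(\int_0^1|R|^2\dd r\Big)^{-1}\int_0^1R'\dd W,
\]
where $R$ is the residual from the $L^2[0,1]$ regression of $A\,\D W(\cdot;\kappa b_0)$ on $\WW_0$. This limit is mixed Gaussian and is the same for $\Lambda$ and $\cM$.

(ii) The likelihood ratio statistic for $b=b_0$ in $\cH$ converges to $\chi^2(1)$. If $a$ is free, that for $(a,b)=(a_0,b_0)$ converges to $\chi^2(2)$.

(iii) The likelihood ratio statistic for $\cM$ in $\Lambda$ converges to
\[
\chi^2(n_0)+\sum_{i=1}^p\{\Pi_i(0)-\Pi_i(m_i)\},
\]
where the two terms are independent. This law depends only on $b_0$ and the indices.
\end{theorem}

\begin{proof}
The remark about $m\le2$ follows from Lemma \ref{l:alg}. The minimizations over $u$ and over $(C,\eta)$ are separate and independent. The first is a Gaussian least squares problem, in which $n$ independent linear restrictions raise the minimum by a $\chi^2(n)$ variable.

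If $\kappa$ is slow, then $\min Q^{(i)}$ is $-\Pi_i(0)$ in $\Lambda$ and $-\Pi_i(m_i)$ in $\cM$, and all claims follow.

Let $\kappa=m-1$ be fast. By Lemma \ref{l:alg}, $A_{il}\ne0$ requires $m_i=0$ and $m_l=m$. Hence $A^2=0$ and $C_sA=0$ for $s\ge1$, so that
\[
G(r)=\sum_{s\text{ fast}}C_sW(r;sb_0)-\eta A\,\D W(r;\kappa b_0).
\]
Thus $\eta$ enters only the rows with $m_i=0$, and those rows are the same in $\Lambda$ and $\cM$. The other rows have the minima just stated, which proves (iii).

Minimizing over $C$ leaves $-2\eta\int R'\dd W+\eta^2\int|R|^2\dd r$ plus a term free of $\eta$. The process $R$ is a function of the $W_l$ with $m_l>0$, and $R_i=0$ unless $m_i=0$. Given these $W_l$, the variable $\int R'\dd W$ is therefore $N(0,\int|R|^2\dd r)$. This proves (i) and (ii).
\end{proof}

For $m=1$, part (iii) reduces to the two limits of the rank test in Johansen and Nielsen (2012), one for $b_0<1/2$ and one for $b_0>1/2$.

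Two examples show what can happen outside Theorem \ref{t:reg}. In both we take
\[
P_0(w)=D(w)\exp\{(w-1)A\},\qquad\Omega_0=I,\quad k=m,\quad b_0>1/2,
\]
where $A_{il}\ne0$ only if $m_l-m_i=2$. Assumption \ref{a2} holds when $(a_0,b_0)$ is interior. Also $(\partial P_0)P_0^{-1}=\diag(m_i)+Aw^{-1}$, so $\kappa=1$.

\begin{example}[Derivatives of every order occur]
Let $m_i=2(i-1)$, and let $A$ have ones on the superdiagonal and zeros elsewhere. For every $C$, the coefficient of $\D^jW(r;jb_0)$ in $G$ is $(-\eta A)^j/j!$. It is nonzero for $\eta\ne0$ and $1\le j\le p-1$. Since $p$ is arbitrary, derivatives of every order occur, and by Lemma \ref{l:mom} they cannot be absorbed by the other parameters.

For $p\ge3$ the set of processes $G$ is not a linear space. Indeed, the sum of those at $(C,\eta)=(0,1)$ and $(0,-1)$ has a term with $j=2$ but none with $j\le1$, whereas a process (\ref{G}) without terms with $j\le1$ is zero. The nonlinearity is thus not caused by our choice of coordinates.
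\end{example}

\begin{example}[The $\chi^2$ limit can fail for $m=3$]
Let the indices be $(0,1,3)$, and let $A_{23}=1$ be the only nonzero entry of $A$. In the limit set of $\cM$ we have $G_3=0$ and
\begin{align*}
G_2&=\sum_{s\le2}(C_s)_{23}W_3(\cdot;sb_0)-\eta\,\D W_3(\cdot;b_0),\\
G_1&=\sum_{s\le3}(C_s)_{13}W_3(\cdot;sb_0)+(C_1)_{12}\{W_2(\cdot;b_0)-\eta\,\D W_3(\cdot;2b_0)\}.
\end{align*}
Let $R_0$ and $R_1$ be the residuals of $W_2(\cdot;b_0)$ and $\D W_3(\cdot;2b_0)$ after regression on $W_3(\cdot;sb_0)$, $s=1,2,3$. The likelihood ratio statistic for $b=b_0$ in $\cM$ converges to
\[
\max_\eta\{q_2(\eta)+q_1(\eta)-q_1(0)\},\qquad q_1(\eta)=\frac{\{\int(R_0-\eta R_1)\dd W_1\}^2}{\int(R_0-\eta R_1)^2\dd r}.
\]
Here $q_2$ is the concave quadratic contributed by the second row. Its maximum is $\chi^2(1)$ and is attained at a point $\eta^*$ determined by $(W_2,W_3)$.

Given $(W_2,W_3)$, both $q_1(\eta^*)$ and $q_1(0)$ are $\chi^2(1)$. The expression in braces therefore has mean one at $\eta^*$. Because $R_0$ and $R_1$ are linearly independent, the derivative of $q_1$ at $\eta^*$ is conditionally a nonzero multiple of a product of two independent standard normal variables. So $\eta^*$ is almost surely not a maximizer. The limit has mean greater than one and is not $\chi^2(1)$.
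\end{example}

\section{Concluding remarks}\label{s6}

Under polynomial cofractionality, $b$ appears inside a long-run relation. When $\kappa b_0>1/2$ it is consequently estimated at the rate of a cointegrating coefficient, and in the case $\kappa=m-1$ nothing is lost asymptotically by leaving the ranks unrestricted. The first derivative of fractional Brownian motion suffices for $m\le2$. In general, when $\kappa b_0>1/2$, the $j$th derivative occurs in (\ref{G}) exactly when $A^j\ne0$. This gives the higher derivatives in (\ref{JN}) a statistical role.

The results are pointwise in $\lambda_0$. They do not cover nonzero initial values, deterministic terms, an overspecified degree $k$, or the values $b_0=1/(2s)$, $s\le m$. Outside Theorem \ref{t:reg}, the limit distributions may depend on $A$.

\section*{References}

\begin{enumerate}
\setlength{\itemsep}{1pt}
\item Billingsley, P. (1968). \emph{Convergence of Probability Measures}. New York: Wiley.
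\item Chernoff, H. (1954). On the distribution of the likelihood ratio. \emph{Annals of Mathematical Statistics} 25, 573--578.
\item Drton, M. (2009). Likelihood ratio tests and singularities. \emph{Annals of Statistics} 37, 979--1012.
\item Franchi, M. (2010). A representation theory for polynomial cofractionality in vector autoregressive models. \emph{Econometric Theory} 26, 1201--1217.
\item Hartl, T., and Weigand, R. (2019). Multivariate fractional components analysis. arXiv:1812.09149.
\item Hualde, J. (2012). Weak convergence to a modified fractional Brownian motion. \emph{Journal of Time Series Analysis} 33, 519--529.
\item Hualde, J. (2014). Estimation of long-run parameters in unbalanced cointegration. \emph{Journal of Econometrics} 178, 761--778.
\item Hualde, J., and Robinson, P.M. (2011). Gaussian pseudo-maximum likelihood estimation of fractional time series models. \emph{Annals of Statistics} 39, 3152--3181.
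\item Johansen, S. (1997). Likelihood analysis of the I(2) model. \emph{Scandinavian Journal of Statistics} 24, 433--462.
\item Johansen, S. (2008). A representation theory for a class of vector autoregressive models for fractional processes. \emph{Econometric Theory} 24, 651--676.
\item Johansen, S., and Nielsen, M.\O. (2012). Likelihood inference for a fractionally cointegrated vector autoregressive model. \emph{Econometrica} 80, 2667--2732.
\item Johansen, S., and Nielsen, M.\O. (2019). Nonstationary cointegration in the fractionally cointegrated VAR model. \emph{Journal of Time Series Analysis} 40, 519--543.
\item Johansen, S., and Nielsen, M.\O. (2022). Weak convergence to derivatives of fractional Brownian motion. arXiv preprint, August 2022.
\item Kurtz, T.G., and Protter, P. (1991). Weak limit theorems for stochastic integrals and stochastic differential equations. \emph{Annals of Probability} 19, 1035--1070.
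\item Nielsen, H.B., and Rahbek, A. (2007). The likelihood ratio test for cointegration ranks in the I(2) model. \emph{Econometric Theory} 23, 615--637.
\item van den Dries, L. (1998). \emph{Tame Topology and O-minimal Structures}. Cambridge: Cambridge University Press.
\item Wilkie, A.J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{Journal of the American Mathematical Society} 9, 1051--1094.
\end{enumerate}

\end{document}
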